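\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\CLASP}{\textsc{CLASP}}
\numberwithin{equation}{section}

\title{When Tomorrow Makes Pricing Harder: Minimax Regret in
Purchase-Driven Systems with Arbitrary State Spaces}
\author{Claude}
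\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sale can change the conditions that later customers face. Does this make
learning to price harder? Zou, Li and Zheng showed that it does not, for a
fixed number of states that are all visited at a constant rate. We determine
the minimax regret on arbitrary state spaces and find that the answer can
change. Suppose demand is strictly regular with an unknown $\beta$-smooth
noise tail, relative values have bounded span, the transitions belong to a
list of $J$ models, and the system restarts with probability at least
$1/\tau$ per period, where $\tau=\infty$ is allowed. Up to a factor
$\log^2T$, the minimax regret against the dynamic oracle is
\[
 T^{\frac{2\beta-1}{4\beta-3}}+\min\{\tau\cE,\sqrt{T\cE}\},
 \qquad \cE=T^{\frac1{2\beta+1}}+\log J .
\]
The first term is the static rate. For every $\beta>2$, slow restarts raise
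the exponent to $(\beta+1)/(2\beta+1)$, even when the transitions are known.
On the other hand, the number of states does not appear, and no coverage,
rank or eluder-dimension condition is needed. A clipped
certainty-equivalent policy attains the rate. Its analysis shows that
customers' random purchase decisions supply the exploration of states that
the seller needs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An order accepted today may lengthen tomorrow's delivery promise, and longer
waits deter buyers. A seller who learns from posted prices must therefore
estimate two things: how customers respond, and what a sale does to the
system. \citet{zou} model this with contextual valuations and a shared state
whose transitions depend on the purchase outcome. The future effect of a sale
is then one number per state, which they call the purchase shadow. For affine
mean valuations and a $\beta$-smooth noise tail, their SHAPE policy has regret
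$\widetilde O(T^\alpha)$, where
\[
 \alpha=\frac{2\beta-1}{4\beta-3}
\]
is the minimax exponent of static pricing \citep{orbit}.

That result leaves the statistical price of the dynamics undetermined. Its
lower bound uses transitions that ignore purchases. Its upper bound fixes the
number of states and requires each state to be reached from every other in one
step with constant probability. Operating systems are seldom like this. A state
that lists outstanding jobs takes very many values, most of which are never
seen, and the effect of a sale may persist for a long time. Two questions
arise. Can purchase-driven dynamics make pricing strictly harder than static
pricing? And can a seller learn at all when the states cannot be covered?

We answer both questions affirmatively by finding the minimax regret. The first
answer comes from a difference between two tasks. A static seller has to locate
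the peak of each revenue curve. A dynamic seller also has to compare the
\emph{heights} of the peaks in different states, in order to decide where to
steer the system. An error $\epsilon$ in those heights can cost order
$\tau\epsilon^2$ per period in a system that restarts every $\tau$ periods.
This is negligible for fixed $\tau$, but it grows to order $\epsilon$ as
$\tau$ approaches $1/\epsilon$.

The second answer comes from the way the seller controls the system. A price
shifts the odds of a purchase, but the customer makes the decision. Under
strictly regular demand, the log-odds at the optimal price are Lipschitz in
the shadow. We show that, as a result, forecast errors on the seller's own
state path control its loss against the oracle. Errors in states that the
seller does not visit need no separate treatment.

\subsection{Main contributions}

We make three contributions. First, we characterize the minimax regret jointly
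in the horizon $T$, the restart time $\tau$ and the number $J$ of transition
models (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Table~\ref{tab:phases} shows the resulting phases for small model classes. The
last exponent exceeds $\alpha$ by $(\beta-2)/\{(2\beta+1)(4\beta-3)\}$. To our
knowledge, this is the first lower bound that separates purchase-driven
pricing from static pricing.

\begin{table}[ht]
\centering
\caption{Minimax regret, up to logarithms, when
$\log J\le T^{1/(2\beta+1)}$ and the span bound is fixed.}
\label{tab:phases}
\begin{tabular}{ll}
\toprule
Restart time & Regret\\
\midrule
$\tau\le T^{\alpha-1/(2\beta+1)}$ & $T^{(2\beta-1)/(4\beta-3)}$\\
$T^{\alpha-1/(2\beta+1)}\le\tau\le T^{\beta/(2\beta+1)}$ & $\tau T^{1/(2\beta+1)}$\\
$T^{\beta/(2\beta+1)}\le\tau\le\infty$ & $T^{(\beta+1)/(2\beta+1)}$\\
\bottomrule
\end{tabular}
\end{table}

Second, the upper bound holds for every list of transition models on every
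state space, and the list enters only through $\log J$. At fixed $\tau$ the
regret is $\widetilde O(T^\alpha+\log J)$, so the static rate survives even
with $\exp(T^\alpha)$ candidate models. By covering, the result extends to
nonparametric transitions and to systems with hidden internal states.

Third, we give a stability argument that is global. SHAPE first brings its
value estimates close to the truth in every state and then keeps them there.
Our policy, Clipped And Shadow-adjusted Pricing (\CLASP), has no calibration
stage or warm start, and its values may remain wrong in most states. An
exponential transform of the value error converts on-path forecast errors into
regret. The transform costs a factor exponential in the span of the relative
value, and we prove that such a factor is unavoidable.

\subsection{Related literature}

\paragraph{Pricing with shared states.}
We take the model, the purchase shadow and the dynamic benchmark from
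\citet{zou}, along with their observation that a shadow error causes only a
quadratic pricing loss. \citet{hu} derive related state-dependent thresholds
for offline targeting in finite mixing systems. \citet{chenqueue} learn
threshold policies over a finite price menu in birth--death queues. They also
avoid estimating rarely visited states, using the product form of the
stationary law. Our transitions have no such structure.

\paragraph{Static pricing with unknown noise.}
\citet{fan} study linear valuations with a smooth unknown noise distribution.
\citet{orbit} establish the exponent $\alpha$ under strong unimodality. In
doing so they disprove an earlier conjecture that the exponent is
$(\beta+1)/(2\beta+1)$, which is the optimal exponent when revenue may be
multimodal \citep{gong}. Our lower bound shows that slow dynamics bring the
larger exponent back, although every revenue curve in the construction is
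strongly concave.

\paragraph{Learning with general transition classes.}
For an arbitrary finite class of environments, the sample complexity of
reinforcement learning is linear in the size of the class \citep{lattimore}.
Logarithmic dependence usually comes with a further complexity measure, such
as the eluder dimension \citep{ayoub} or the decision-estimation coefficient
\citep{foster}, or with excitation conditions \citep{muehlebach}. Curvature is
known to help. \citet{duan} obtain losses quadratic in Bellman residuals
under stability conditions, given an accurate pilot policy. Under KL
regularization, \citet{zhao} prove logarithmic regret with an eluder factor,
and \citet{wanggreedy} show that greedy sampling removes that factor in
contextual bandits. The latter is closest in spirit to our upper bound. Our
objective is unregularized, its curvature comes from an unknown nonparametric
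demand curve, and the seller follows one continuing trajectory.

\paragraph{Tools.}
Exponential transforms are classical for control problems with entropic or
quadratic costs \citep{kobylanski,todorov}. We also use one-point gradient
estimates \citep{flaxman}, linear multiplicative updates \citep{prod}, bounded
influence functions \citep{huber}, value-targeted regression \citep{ayoub},
value truncation \citep{fruit} and replanning at geometric times \citep{xu}.

\subsection{Organization and notation}

Section~\ref{sec:model} gives the model and Section~\ref{sec:policy} the
policy. Section~\ref{sec:regret} states the bounds and the main steps of the
analysis. Section~\ref{sec:classes} treats infinite classes, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

We write $[n]=\{1,\ldots,n\}$, $x_\pm=\max\{\pm x,0\}$ and
$\spn(h)=\sup h-\inf h$. Projection onto an interval $I$ is $\Pi_I$. For a
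kernel $P$ and a measure $\nu$, $Ph$ and $\nu h$ denote integrals of $h$. With
$k=\lceil\beta\rceil-1$, the $\beta$-H\"older ball of radius $L_g$ contains
the functions whose derivatives of orders $0,\ldots,k$ are bounded by $L_g$
and whose $k$th derivative is $(\beta-k)$-H\"older with constant $L_g$.
The symbol $\widetilde O$ hides powers of $\log T$, and $T\ge3$ throughout.

\section{Model, information, and benchmark}
\label{sec:model}

\subsection{Customers and transitions}

In period $t\in[T]$ the seller sees a state $S_t$ in a measurable space $\cS$
and covariates $X_t\in[0,1]^d$. The customer's valuation is
$V_t=m(X_t,S_t)+\sigma(S_t)\xi_t$, where
\[
 m(x,s)=\sum_{k=1}^K\chi_k(s)\,\theta_k^\top(1,x),\qquad
 \sigma(s)=\sum_{k=1}^K\chi_k(s)\,\sigma_k .
\]
The known measurable map $\chi$ takes values in the probability simplex of
$\mathbb R^K$. It may, for example, indicate which of $K$ delivery bands is
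announced. Taking $\cS=[K]$ and indicator features gives the affine model of
\citet{zou}. The parameters $(\theta_k,\sigma_k)$, the covariate law $P_X$ and
the tail $g(u)=\Pr(\xi_t\ge u)$ are unknown. The variables $X_t$ and $\xi_t$
are independent of each other, of $S_t$ and of the past.

The seller posts $p_t$ in a compact interval $\cP\subset[0,1]$ and observes
$Y_t=\mathbf 1\{V_t\ge p_t\}$. The purchase probability is
\[
 D(p\mid x,s)=g\big(\{p-m(x,s)\}/\sigma(s)\big).
\]
Given everything so far, $S_{t+1}$ is drawn from $P_{Y_t}(\cdot\mid S_t)$,
where the kernels $P_0,P_1$ are unknown.

\begin{assumption}[Regular demand]
\label{ass:demand}
There are known $\beta\ge2$, $L_g$, $\kappa\in(0,1/2)$ and a compact interval
$\cI$ with the following properties. We have $\|\theta_k\|_1\le1/\kappa$ and
$\sigma_k\in[\kappa,1/\kappa]$, and $\{p-m(x,s)\}/\sigma(s)\in\cI$ for all
$p\in\cP$, $x\in[0,1]^d$ and $s\in\cS$. On $\cI$, the tail $g$ lies in the
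$\beta$-H\"older ball of radius $L_g$, $\kappa\le g\le1-\kappa$,
$g'\le-\kappa$, and all difference quotients of the virtual value
$u+g(u)/g'(u)$ are at least $\kappa$.
\end{assumption}

We call $(g,(\theta_k,\sigma_k)_k)$ an \emph{admissible demand model} if it
satisfies this assumption. Purchase probabilities bounded away from zero and
one, and strictly increasing virtual values, are common conditions
\citep{broder,fan}. \citet{zou} instead assume quadratic growth, and they
bound purchase probabilities only on a working range of prices. Our demand
condition is stronger in these two respects.

\subsection{Dynamic oracle and regret}

The regret $\Reg_T$ of a policy is the largest expected $T$-period revenue of
any policy that knows the model, minus its own expected revenue. Both start
from the same state, and each generates its own path. Fix a known compact
interval $\cP_0$ in the interior of $\cP$.

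\begin{assumption}[Stationary oracle]
\label{ass:oracle}
There are a number $\rho^*$ and a measurable $h^*$, with $\spn(h^*)$ at most a
known $H\ge1$, such that for $b^*=(P_1-P_0)h^*$ and all $s$,
\[
 \rho^*+h^*(s)=P_0h^*(s)+\E_X\max_{p\in\cP}\{p+b^*(s)\}D(p\mid X,s),
\]
and the maxima are attained in $\cP_0$.
\end{assumption}

The function $b^*$ is the purchase shadow, and $\rho^*\in[0,1]$ is the optimal
average revenue. Define
\begin{gather*}
 w(x,s,b)=\max_{p\in\cP_0}(p+b)D(p\mid x,s),\qquad W(s,b)=\E_Xw(X,s,b),\\
 \cT h(s)=P_0h(s)+W\big(s,(P_1-P_0)h(s)\big),
\end{gather*}
so that $\cT h^*=\rho^*+h^*$. We write $W'$ for the derivative in $b$.

Let $\E_t$ condition on the past and on $S_t$, but not on $X_t$ or the
randomization of the current price. Put
\[
 \lambda_t=\E_tY_t,\qquad \bar r_t=\E_t[p_tY_t],\qquad
 \Delta_t=W(S_t,b^*(S_t))-\bar r_t-b^*(S_t)\lambda_t\ge0 .
\]
For every policy,
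\begin{equation}
 \E_t[p_tY_t+h^*(S_{t+1})]=\rho^*+h^*(S_t)-\Delta_t .
 \label{eq:onestep}
\end{equation}
Summing this identity for the oracle and for the seller gives, as in
\citet[Proposition~1]{zou},
\begin{equation}
 \Reg_T\le H+\E\sum_{t=1}^T\Delta_t .
 \label{eq:bridge}
\end{equation}

\subsection{Transition models and restart time}

\begin{assumption}[Transition class]
\label{ass:class}
The seller knows a list of kernel pairs $(P_0^j,P_1^j)_{j\in[J]}$, a number
$\epsilon_0\ge0$, a probability measure $\nu$ and a restart time
$\tau\in[2,\infty]$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for some $j$, the total variation distance between $P_y^j(\cdot\mid s)$
and $P_y(\cdot\mid s)$ is at most $\epsilon_0$ for all $s$ and $y$;
\item every true and every listed transition law is at least $\nu/\tau$.
\end{enumerate}
\end{assumption}

The basic case is $\epsilon_0=0$, in which the list contains the truth. Part
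(ii) is empty when $\tau=\infty$. Even for finite $\tau$ it is not a coverage
condition, because $\nu$ may be a point mass. The complexity in our bounds is
\begin{equation}
 \cE=T^{1/(2\beta+1)}+\log J+T\epsilon_0^2 .
 \label{eq:complexity}
\end{equation}
We write $C_0$ for constants that depend only on the \emph{envelopes}
$(\beta,L_g,\kappa,\cI,\cP,\cP_0,K,d)$. We write $C$ for constants of size at
most $C_0\exp(C_0H)$, and $O(x)$ for a quantity bounded in absolute value by
$Cx$. Constants may change from line to line.

\section{The \CLASP\ pricing policy}
\label{sec:policy}

\CLASP\ consists of consecutive \emph{runs}, each of which starts without
data. A run has a length $n\le T$, a guess $r\in[0,1]$ of $\rho^*$, a restart
parameter $a\in\{0,1/\tau\}$ and a replanning probability $q\in(0,1]$. We
number its periods $1,\ldots,n$. Put $B=H+1$ and $M=2B+1$.

We use finite nets of admissible demand models. A H\"older ball of order $s$
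on a compact interval has sup-norm $\epsilon$-entropy of order at most
$\epsilon^{-1/s}$ \citep{kt}. The remaining parameters enter demand and
virtual values in a Lipschitz way and add $C_0\log(2/\epsilon)$. By doubling
the radius, a net can be chosen inside the admissible class.

\subsection{Pricing at a supplied shadow}
\label{sec:module}

In each period the pricing module receives a shadow $b_t\in[-2B,2B]$, chosen
before $X_t$ is seen. Let
\[
 \delta=\operatorname{dist}(\cP_0,\partial\cP)\,n^{-(\beta-1)/(4\beta-3)} .
\]
Let $\cN_1$ be a net that approximates the virtual value $p+D/D'$ of every
admissible model within $\delta$, uniformly in $(p,x,s)$. Covering $g$ and
$g'$ gives $\log|\cN_1|\le C_0\delta^{-1/(\beta-1)}$.

Model $i\in\cN_1$ proposes the maximizer $p_{t,i}$ of
$(p+b_t)D_i(p\mid X_t,S_t)$ over $\cP_0$. Starting from uniform weights
$\mu_1$, the module draws an independent fair sign $\varsigma_t$ and sets
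\begin{align}
 \bar p_t&=\sum_i\mu_t(i)p_{t,i},\qquad p_t=\bar p_t+\delta\varsigma_t,\notag\\
 \mu_{t+1}(i)&=\mu_t(i)\big\{1+\eta_1\delta\varsigma_t(p_t+b_t)Y_t
 (p_{t,i}-\bar p_t)\big\}.
 \label{eq:priceupdate}
\end{align}
Here $\eta_1\le1/(2M)$ is a small constant fixed in
Appendix~\ref{app:static}. The weights remain positive and sum to one.

\subsection{Forecasts and clipped values}
\label{sec:plan}

A run is divided into blocks. After each period, an independent coin ends the
current block with probability $q$. Define
\[
 \psi(x)=\frac{qx}{q+|x|},\qquad \Psi(x)=\frac{x^2}{q+|x|}.
\]
For weights $\pi$ and numbers $z_j$, let $\cen_\pi(z_j)$ be the unique $z$
with $\sum_j\pi(j)\psi(z_j-z)=0$. This center is nondecreasing in each $z_j$
and commutes with adding a common constant. It is therefore nonexpansive in
the maximum norm.

Let $\cN_2$ be a net that approximates every admissible $D$ uniformly within
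$\epsilon_1=T^{-\beta/(2\beta+1)}$, with
$\log|\cN_2|\le C_0T^{1/(2\beta+1)}$. The policy keeps weights $\pi$ on $[J]$
and $\pi'$ on $\cN_2$. They start uniform and are frozen within each block.

At the start of a block, let $\widehat W_i(s,b)$ be the average of
$w_i(X,s,b)$ over the covariates already seen in the run. In the first block,
use one arbitrary covariate value. Set
\begin{gather*}
 \widehat P_yh(s)=\cen_\pi\big(P_y^jh(s)\big),\qquad
 \widehat W(s,b)=\cen_{\pi'}\big(\widehat W_i(s,b)\big),\\
 \widehat\cT h(s)=\widehat P_0h(s)
 +\widehat W\big(s,\widehat P_1h(s)-\widehat P_0h(s)\big).
\end{gather*}
The block's value function $\widehat h$ solves the clipped equation
\begin{equation}
 \widehat h=\Pi_{[-B,B]}v,\qquad
 v=(1-1/T)\big(\widehat\cT\widehat h-a\nu\widehat h-r\big).
 \label{eq:plan}
\end{equation}

This equation has a unique bounded measurable solution. Indeed, the map
$(Q_0,Q_1)\mapsto Q_0+\widehat W(s,Q_1-Q_0)$ is a center of averages of
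$\max_p\{pD_i+(1-D_i)Q_0+D_iQ_1\}$. It is thus monotone and commutes with
adding a constant. The quantity $\widehat\cT h-a\nu h$ is this map applied to
the centers of $(P_y^j-a\nu)h$. Each $P^j_y-a\nu$ is a subprobability kernel,
so \eqref{eq:plan} is the fixed-point equation of a sup-norm contraction.

During the block, the pricing module receives
\[
 b_t=\widehat P_1\widehat h(S_t)-\widehat P_0\widehat h(S_t).
\]
Each set of weights has its own predictions $z_{t,j}$ and observed target
$Z_t$:
\[
\begin{array}{lll}
 \text{for }\pi:& z_{t,j}=P^j_{Y_t}\widehat h(S_t),& Z_t=\widehat h(S_{t+1});\\[2pt]
 \text{for }\pi':& z_{t,j}=\widehat W_j(S_t,b_t),& Z_t=(p_t+b_t)Y_t .
\end{array}
\]
All of these lie in $[-M,M]$. Let $\widehat z_t$ be the center of the
predictions. When the block ends, weight $j$ is multiplied by
\begin{equation}
 1+\eta_2\sum_t\psi(z_{t,j}-\widehat z_t)(Z_t-\widehat z_t),
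 \qquad \eta_2=\frac1{100M^2\log T}.
 \label{eq:weightupdate}
\end{equation}
The sum is over the \emph{counted} periods, namely those among the first
$L=\lceil q^{-1}\log T\rceil$ of the block. Its absolute value is at most
$2MqL\le4M\log T$, so the weights stay positive. By the definition of the
center, they still sum to one.

The bound $|\psi|\le q$ serves two purposes. It permits freezing the weights
for about $1/q$ periods. It also limits the damage from mispricing, which
biases the target $(p_t+b_t)Y_t$.

\subsection{The complete policy}

The guess $r$ is found by bisection. Let $c_1\in(0,1)$ be the small constant
fixed in Appendix~\ref{app:upper}. Start with $I_0=[0,1]$. At stage
$k=0,1,\ldots$, let $r_k$ be the midpoint of $I_k$ and $\ell_k=(3/4)^k$ its
length.
\begin{enumerate}
\item If $\ell_k\le1/\tau$, spend all remaining periods on one
\emph{restart run} with $r=r_k$, $a=1/\tau$ and $q=a/4$.
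\item Otherwise make $2\lceil8\log T\rceil+1$ \emph{search runs} with $r=r_k$,
$a=0$ and
\[
 q=q_k=c_1\ell_k,\qquad
 n=n_k=\big\lceil q_k^{-2}\cE\log T+q_k^{-1/(1-\alpha)}\big\rceil .
\]
A search run \emph{succeeds} if its average revenue is at least
$r_k-\ell_k/8$.
\item If most of these runs succeed, form $I_{k+1}$ by removing the lowest
quarter of $I_k$. Otherwise remove the highest quarter.
\end{enumerate}
If a run does not fit within the horizon, its $n$ is reduced to the number of
periods left. The policy never resets the physical system.

\section{Regret guarantees and matching lower bounds}
\label{sec:regret}

\subsection{Overall regret guarantee}

\begin{theorem}[Regret of \CLASP]
\label{thm:upper}
Under Assumptions~\ref{ass:demand}--\ref{ass:class}, from every initial state,
\[
 \Reg_T\le C_0\exp(C_0H)\,(\log T)^2
 \Big(T^\alpha+\min\big\{\tau\cE,\sqrt{T\cE}\big\}\Big).
\]
\end{theorem}

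The constant does not depend on the state space, the list, $\nu$ or $\tau$.
Only the true model is required to have a bounded relative value.

\subsection{The minimax rate}

Call the known objects $(\cS,\chi,\nu,(P^j)_j)$ a \emph{design}. Let
$\mathfrak R_T(\tau,J)$ be the supremum, over designs with at most $J$ listed
models, of the minimax regret over initial states and instances that satisfy
Assumptions~\ref{ass:demand}--\ref{ass:class} with $\epsilon_0=0$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $\beta\ge2$, $d\ge1$, $K\ge4$ and $H\ge1$. There are fixed envelopes and
constants $c>0$ and $T_0$ such that, for all $T\ge T_0$, $\tau\in[2,\infty]$
and $1\le J\le\exp(T)$,
\[
 \mathfrak R_T(\tau,J)\ge c\Big(T^\alpha+\min\big\{\tau\cE,\sqrt{T\cE}\big\}\Big),
 \qquad \cE=T^{1/(2\beta+1)}+\log J .
\]
\end{theorem}

For fixed $H$, the two theorems determine $\mathfrak R_T(\tau,J)$ within a
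factor of order $\log^2T$. In particular, $\mathfrak R_T(\infty,1)$ is of
order $T^{(\beta+1)/(2\beta+1)}$ up to logarithms.

This increase is caused by the effect of purchases, and not by slow mixing
alone. If $P_0=P_1$, then running the pricing module with $b_t=0$ gives regret
$O(T^\alpha)$ for every $\tau$, by Lemma~\ref{lem:pricing} below. The hard
designs depend on $T$ and have infinitely many states, so they do not conflict
with \citet{zou}.

The next result shows that $\exp(C_0H)$ in Theorem~\ref{thm:upper} cannot be
replaced by $\exp(o(H))$.

\begin{proposition}[Dependence on the span]
\label{prop:span}
For the envelopes of Theorem~\ref{thm:lower} and infinitely many $T$, there is
a design with $\tau=\infty$ and $H+\log J\le C_0\log T$ whose minimax regret
is at least $T/C_0$. This holds even when demand is known.
\end{proposition}

\subsection{Value errors on the seller's path and the proof argument}
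\label{sec:argument}

The dynamic analysis uses the following property of demand.

\begin{lemma}[Entropic upper envelope]
\label{lem:geometry}
The function $W(s,\cdot)$ is convex. Its derivative lies in
$[\kappa,1-\kappa]$ and is $(L_g/\kappa^2)$-Lipschitz. Put
$\Lambda=2L_g/\kappa^3$. For all real $b,u$ and all
$\lambda\in[\kappa,1-\kappa]$, with $\eta=|\lambda-W'(s,b)|$,
\begin{equation}
 \lambda u-\eta|u|\le W(s,b+u)-W(s,b)\le
 \frac1\Lambda\log\{1-\lambda+\lambda\exp(\Lambda u)\}+\frac{\eta|u|}\kappa .
 \label{eq:entropic}
\end{equation}
\end{lemma}

The next three statements concern one run and hold conditionally on any
history before it. Define the pricing and forecast errors
\begin{align*}
 \gamma_t&=|W(S_t,b_t)-\bar r_t-b_t\lambda_t|+\{\lambda_t-W'(S_t,b_t)\}^2,\\
 \varepsilon_t&=\sum_{y=0}^1|\widehat P_y\widehat h(S_t)-P_y\widehat h(S_t)|
 +|\widehat W(S_t,b_t)-W(S_t,b_t)|+\frac1T .
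\end{align*}
Both are evaluated only at the current state. Put
\[
 A=n^\alpha+q^{-1}\cE\log T .
\]

\begin{lemma}[Pricing error]
\label{lem:pricing}
For any adaptively chosen shadows as in Section~\ref{sec:module},
$\E\sum_{t\le n}\gamma_t\le Cn^\alpha$.
\end{lemma}

\begin{lemma}[Forecast error]
\label{lem:forecast}
In every run, $\E\sum_{t\le n}\Psi(\varepsilon_t)\le CA$.
\end{lemma}

\begin{proposition}[From forecasts to revenue]
\label{prop:run}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item A restart run with $|r-\rho^*|\le1/\tau$ has
$\E\sum_{t\le n}\Delta_t\le CA$.
\item A search run has $\E\sum_{t\le n}\Delta_t\le C(A+nq+n|\rho^*-r|)$.
\item A search run with $r\le\rho^*$ has
\[
 \E\Big(nr-\sum_{t\le n}p_tY_t\Big)_+\le
 C\big\{A+nq+\sqrt{An(\rho^*-r)}\big\}.
\]
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:run} is the central step. To see the idea, suppose that
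$a=0$, $r=\rho^*$, and prices and forecasts are exact at the current state.
Let $e=h^*-\widehat h$. Lemma~\ref{lem:geometry} places the error before
clipping between
\[
 \E_te(S_{t+1})\qquad\text{and}\qquad
 \Lambda^{-1}\log\E_t\exp\{\Lambda e(S_{t+1})\}.
\]
Both expectations are under the \emph{seller's} policy. A standard Bellman
comparison would use the oracle's policy on the right, which is why it needs
coverage or optimism.

Clipping only moves the error toward zero. Hence $e_-$ and
$\{\exp(\Lambda e)-1\}_+$ are bounded submartingales along the seller's path,
and their expected total variance is bounded. A shadow error $u$ makes the
mean of $e(S_{t+1})$ differ by $u$ between the two purchase outcomes, and so
contributes variance of order $u^2$. The squared shadow errors, and with them
the pricing losses, are therefore summable. Appendix~\ref{app:upper} carries
out this argument with all errors present. Part (iii) then validates the
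bisection, while parts (i) and (ii) bound its cost.

\section{Nonparametric and hidden-state transition models}
\label{sec:classes}

The allowance $\epsilon_0$ lets the list be a net of an infinite class.
Measure the distance between kernel pairs by the supremum over $(s,y)$ of
total variation. In this section $H$ and the envelopes are fixed.

\begin{corollary}[Infinite transition classes]
\label{cor:entropy}
Let Assumptions~\ref{ass:demand} and~\ref{ass:oracle} hold. Suppose the
transitions belong to a known class whose members are at least $\nu/\tau$,
for a known $\nu$ and a fixed known $\tau<\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item If the class has $\epsilon$-entropy at most $k\log(3/\epsilon)$, then
\CLASP\ has regret $\widetilde O(T^\alpha+k)$. For a finite state space one
may take $k=2|\cS|^2$.
\item If the entropy is of order at most $\epsilon^{-\varkappa}$, the regret is
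$\widetilde O(T^\alpha+T^{\varkappa/(2+\varkappa)})$. This is the static rate
whenever $\varkappa\le(2\beta-1)/(\beta-1)$.
\end{enumerate}
\end{corollary}

The state may also be the whole history. Suppose valuations depend on an
announced band $O_t\in[K]$, while the system has an unobserved internal
condition with $k$ possible values. The condition and the band move jointly
according to an unknown kernel that depends on $Y_t$. The initial band is
given, and the law of the initial condition is unknown. Given the observed
history, $(X_t,p_t,Y_t)$ is independent of the internal condition. Therefore
$S_t=(O_1,Y_1,\ldots,Y_{t-1},O_t)$ is a purchase-driven state.

\begin{corollary}[Hidden internal states]
\label{cor:hidden}
Let Assumption~\ref{ass:demand} hold. Consider a known class of such systems,
each of which satisfies Assumption~\ref{ass:oracle} under the true demand and
covariate law. Against the best history-dependent policy that knows the model,
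\CLASP\ has regret $\widetilde O(T^{(\beta+1)/(2\beta+1)}+k\sqrt T)$.
\end{corollary}

The internal condition need not be identifiable. For $\beta=2$ and fixed $k$,
the bound is the static rate $T^{3/5}$.

\section{Conclusion}
\label{sec:conclusion}

With a bounded relative value, the worst-case cost of purchase-driven dynamics
is $\min\{\tau\cE,\sqrt{T\cE}\}$, added to the static regret. It depends on how
long the system remembers and on how hard it is to forecast, but not on how
many states it has. When restarts are frequent, the static rate holds for very
large transition classes. When they are rare and $\beta>2$, the seller must
learn the heights of revenue curves accurately, and the exponent rises.

These results are statistical. \CLASP\ enumerates nets and solves a fixed-point
equation on $\cS$, and we do not claim that it is computationally efficient.
It also uses the known quantities $H$, $\tau$ and $\nu$. The lower bound is a
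worst case over designs, so a particular design may be easier. Efficient
implementations and adaptation to an unknown restart time remain open.

\begin{appendices}

\section{Proofs for the pricing module}
\label{app:static}

Fix $(x,s)$ and write
\[
 R_b(p)=(p+b)D(p),\qquad \varphi(p)=p+D(p)/D'(p),\qquad
 R_b'(p)=D'(p)\{\varphi(p)+b\}.
\]
By Assumption~\ref{ass:demand}, $-D'\in[\kappa^2,L_g/\kappa]$, $D'$ is
$C_0$-Lipschitz, and the difference quotients of $\varphi$ lie in
$[\kappa,C_0]$. Hence $R_b$ has a unique maximizer $p_b$ on $\cP_0$. It is
given by $\varphi(p_b)=\Pi_{\varphi(\cP_0)}(-b)$ and is
$(1/\kappa)$-Lipschitz in $b$.

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
The function $w(x,s,\cdot)$ is a maximum of affine functions with a unique
maximizer. It is therefore convex with derivative $D(p_b)$. Averaging over $x$
gives the claims about $W$ and $W'$.

Since $W'(1-W')\ge\kappa/2$, the log-odds of $W'$ are $\Lambda$-Lipschitz. Put
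$\Gamma(\lambda,u)=\Lambda^{-1}\log\{1-\lambda+\lambda\exp(\Lambda u)\}$. The
log-odds of $\partial_u\Gamma(\lambda,u)$ equal those of $\lambda$ plus
$\Lambda u$. For $\lambda=W'(s,b)$, this derivative is thus at least
$W'(s,b+u)$ when $u\ge0$, and at most $W'(s,b+u)$ when $u\le0$. Integration
gives the upper bound in \eqref{eq:entropic} when $\eta=0$, and convexity
gives the lower bound. For other $\lambda\in[\kappa,1-\kappa]$, use
\[
 |\partial_\lambda\Gamma(\lambda,u)|\le
 \frac{|\exp(\Lambda u)-1|}{\Lambda\kappa\max\{1,\exp(\Lambda u)\}}
 \le\frac{|u|}\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pricing}]
For $p\in\cP_0$ let $G(p)=R_b'(p)(p_b-p)$. If $p\ne p_b$, then $\varphi(p)+b$
has the sign of $p-p_b$, and its absolute value is at least $\kappa|p-p_b|$.
Moreover $|\varphi+b|$ increases along the segment from $p_b$ to $p$.
Consequently
\begin{equation}
 (p-p_b)^2+R_b(p_b)-R_b(p)\le C_0G(p).
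 \label{eq:onepoint}
\end{equation}

Let $i\in\cN_1$ have virtual value $\widetilde\varphi$ within $\delta$ of the
true one, and let $\widetilde p$ be its proposal. If $\widetilde p>p_b$,
optimality gives $\varphi(p_b)+b\ge0$ and
$\widetilde\varphi(\widetilde p)+b\le0$. Then
\[
 0\le\varphi(p_b)+b\le\varphi(\widetilde p)+b\le\delta .
\]
The case $\widetilde p<p_b$ is symmetric. In all cases, including
$\widetilde p=p_b$, we obtain
\begin{equation}
 |\widetilde p-p_b|\le\delta/\kappa,\qquad
 |R_b'(p)(\widetilde p-p_b)|\le C_0\delta(\delta+|p-p_b|).
 \label{eq:comparator}
\end{equation}

Write the factor in \eqref{eq:priceupdate} for this $i$ as $1+x_t$, so
$|x_t|\le1/2$. Let $G_t$ be $G(\bar p_t)$ at $(X_t,S_t,b_t)$. Since $R'_{b_t}$
is $C$-Lipschitz, averaging over $\varsigma_t$ and $Y_t$ gives
\[
 \E_t[x_t\mid X_t]=\eta_1\delta^2\{R_{b_t}'(\bar p_t)+O(\delta)\}
 (p_{t,i}-\bar p_t).
\]
By \eqref{eq:onepoint} and \eqref{eq:comparator}, this is at least
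\[
 \eta_1\delta^2\{G_t-C\delta(\delta+\sqrt{G_t})\}
 \ge\eta_1\delta^2\big(\tfrac34G_t-C\delta^2\big).
\]
The same two bounds give $x_t^2\le C\eta_1^2\delta^2(G_t+\delta^2)$. Choose
$\eta_1=\min\{1/(2M),1/(4C)\}$ for this last constant. A weight never exceeds
one, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
\[
 \log|\cN_1|\ge\E\sum_t(x_t-x_t^2)
 \ge\eta_1\delta^2\,\E\sum_t\big(\tfrac12G_t-C\delta^2\big).
\]
It follows that
$\E\sum_tG_t\le C\{n\delta^2+\delta^{-2-1/(\beta-1)}\}\le Cn^\alpha$.

The symmetric perturbation changes the means of $D$ and $R_{b_t}$ by
$O(\delta^2)$. Since $W'=\E_XD(p_b)$, inequality \eqref{eq:onepoint} and
Jensen's inequality give $\gamma_t\le C(\E_tG_t+\delta^2)$. Summing proves the
lemma.
\end{proof}

\section{Proof of the forecast bound}
\label{app:forecast}

The function $\Psi$ is even and convex, and $\Psi(2x)\le4\Psi(x)$. Directly
from the definitions,
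\begin{equation}
\begin{gathered}
 \Psi(x+y)\le2\Psi(x)+2\Psi(y),\qquad |x|\le q+\Psi(x),\\
 \tfrac12\min\{|x|,x^2/q\}\le\Psi(x)\le\min\{|x|,x^2/q\},\\
 \psi(x)^2\le x\psi(x)=q\Psi(x),\qquad
 |\psi(x)y|\le\tfrac q2\Psi(x)+2q\Psi(y).
\end{gathered}
\label{eq:huber}
\end{equation}
For the last inequality, separate the case $|y|\le|x|/2$ from its complement,
on which $|\psi(x)|\le2|\psi(y)|$.

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
A period is uncounted with probability at most $(1-q)^L\le1/T$, and
$\varepsilon_t\le C$. Uncounted periods therefore contribute at most $C$. All
sums over $t$ below are over counted periods.

\emph{A bound for either set of weights.}
Let $\bar Z_t$ be the conditional mean of $Z_t$. For $\pi'$ we condition as in
$\E_t$. For $\pi$ we also condition on $(X_t,p_t,Y_t)$. In both cases the
predictions, the block index and whether the period is counted are known under
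the conditioning.

Fix an index $j$ out of $N$ candidates, and put
\[
 x_t=z_{t,j}-\widehat z_t,\quad y_t=\bar Z_t-z_{t,j},\quad
 \Sigma_x=\E\sum_t\Psi(x_t),\quad \Sigma_y=\E\sum_t\Psi(y_t).
\]
In block $k$, the sum in \eqref{eq:weightupdate} equals $Q_k+Q_k'$, where
\[
 Q_k=\sum_{t\text{ in block }k}\psi(x_t)(x_t+y_t),\qquad
 Q_k'=\sum_{t\text{ in block }k}\psi(x_t)(Z_t-\bar Z_t).
\]
The terms of $Q_k'$ are martingale differences. So $\E\sum_kQ_k'=0$ and, by
\eqref{eq:huber}, $\E\sum_k(Q_k')^2\le M^2q\Sigma_x$. Also
$|Q_k|\le4M\log T$, and \eqref{eq:huber} gives
\[
 \E\sum_kQ_k\ge q\big(\tfrac12\Sigma_x-2\Sigma_y\big),\qquad
 \E\sum_k|Q_k|\le q\big(\tfrac32\Sigma_x+2\Sigma_y\big).
\]
Apply the update to the last block as well. The final weight of $j$ is at most
one, so
\[
 \log N\ge\E\sum_k\big\{\eta_2(Q_k+Q_k')-2\eta_2^2Q_k^2-2\eta_2^2(Q_k')^2\big\}
 \ge\eta_2q\big(\tfrac14\Sigma_x-3\Sigma_y\big).
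\]
Since $\bar Z_t-\widehat z_t=x_t+y_t$, we conclude that
\begin{equation}
 \E\sum_t\Psi(\bar Z_t-\widehat z_t)\le Cq^{-1}\log T\log N+26\Sigma_y .
 \label{eq:regression}
\end{equation}

\emph{Transitions.}
Take $j$ from Assumption~\ref{ass:class}(i). Then $|y_t|\le2B\epsilon_0$ and
$\Sigma_y\le CT\epsilon_0^2/q$. Each purchase outcome has conditional
probability at least $\kappa$. Thus \eqref{eq:regression} bounds
$\E\sum_t\sum_y\Psi(\widehat P_y\widehat h(S_t)-P_y\widehat h(S_t))$ by $CA$.

\emph{Revenue.}
Take $j\in\cN_2$ within $\epsilon_1$ of the true demand. Let $\upsilon_t$ be
the supremum, over $s$ and $|b|\le2B$, of the distance between $W(s,b)$ and
the average of the true $w(X,s,b)$ over the block's covariate sample. Since
$\bar Z_t=\bar r_t+b_t\lambda_t$,
\[
 |\bar Z_t-W(S_t,b_t)|\le\gamma_t,\qquad
 |y_t|\le\gamma_t+M\epsilon_1+\upsilon_t .
\]
The function $w(\cdot,s,b)$ is bounded by $M$. It depends on $(s,b)$ in a
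$C$-Lipschitz way through the bounded vector
$(\sum_k\chi_k(s)\theta_k,\sigma(s),b)\in\mathbb R^{d+3}$. For a sample of size
$N'\le T$, a $1/N'$-net of these vectors and Hoeffding's inequality bound the
mean squared supremum by $C\log T/N'$.

A counted period $t>2L$ uses at least $t/2$ covariates. Their number is set by
the block coins, which are independent of the covariates. Therefore
\[
 \E\sum_t\Psi(\upsilon_t)\le CL+\sum_{t\le n}\frac{C\log T}{qt}
 \le\frac{C\log^2T}q\le CA,
\]
because $\log T\le C_0\cE$. We also have
$\sum_t\Psi(M\epsilon_1)\le CT\epsilon_1^2/q\le CA$, and
$\E\sum_t\Psi(\gamma_t)\le Cn^\alpha$ by Lemma~\ref{lem:pricing}. Hence
$\Sigma_y\le CA$, and \eqref{eq:regression} gives
\[
 \E\sum_t\Psi\big(\widehat W(S_t,b_t)-W(S_t,b_t)\big)\le CA .
\]
Combining the terms of $\varepsilon_t$ by \eqref{eq:huber} completes the proof.
\end{proof}

\section{Proofs for the regret upper bounds}
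\label{app:upper}

\subsection{One run}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Normalize $\nu h^*=0$, so $|h^*|\le H$. In a search run put $h^\circ=h^*$ and
$\zeta=\rho^*-r$. In a restart run put $h^\circ=h^*+\tau(\rho^*-r)$ and
$\zeta=0$. In both cases
\begin{equation}
 |h^\circ|\le B,\qquad h^\circ=\cT h^\circ-a\nu h^\circ-r-\zeta .
 \label{eq:target}
\end{equation}
Let $\iota_t=\gamma_t+\Psi(\varepsilon_t)$. Lemmas~\ref{lem:pricing}
and~\ref{lem:forecast} give $\E\sum_t\iota_t\le CA$. Since
$\varepsilon_t\le C$ and $q\le1$, we have $\varepsilon_t^2\le C\iota_t$.

In period $t$, use the current block's $\widehat h$ to define
\[
 e=h^\circ-\widehat h,\qquad
 \widetilde b_t=(P_1-P_0)\widehat h(S_t),\qquad
 u_t=(P_1-P_0)e(S_t)=b^*(S_t)-\widetilde b_t .
\]
Then $|b_t-\widetilde b_t|\le\varepsilon_t$, and so
$|\lambda_t-W'(S_t,\widetilde b_t)|\le C\sqrt{\iota_t}$. Expanding
$W(S_t,\cdot)$ around $b_t$ gives
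\begin{equation}
 \Delta_t\le\gamma_t+\sqrt{\gamma_t}\,|b^*(S_t)-b_t|+C_0|b^*(S_t)-b_t|^2
 \le C(\iota_t+u_t^2).
 \label{eq:gap}
\end{equation}
For (i) and (ii), it remains to bound $\E\sum_tu_t^2$.

\emph{Step 1: two inequalities under the seller's transition law.}
Let $\bar P_y=P_y(\cdot\mid S_t)-a\nu$ and
$\bar P=(1-\lambda_t)\bar P_0+\lambda_t\bar P_1$. These are nonnegative
measures of mass $1-a$, and $\bar P$ is at most the conditional law of
$S_{t+1}$. Let $x_t=h^\circ(S_t)-v(S_t)$ be the error before clipping. It
satisfies $|x_t|\le2B+2$.

Since $W(S_t,\cdot)$ is $1$-Lipschitz, \eqref{eq:plan} gives
$v(S_t)=\cT\widehat h(S_t)-a\nu\widehat h-r+O(\varepsilon_t)$. Subtracting
this from \eqref{eq:target},
\[
 x_t=\bar P_0e+W(S_t,\widetilde b_t+u_t)-W(S_t,\widetilde b_t)
 -\zeta+O(\varepsilon_t).
\]
Put $\beta_t=\varepsilon_t+\sqrt{\iota_t}\,|u_t|$. Apply \eqref{eq:entropic}
with $\lambda=\lambda_t$, and note that $u_t=\bar P_1e-\bar P_0e$. This yields
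\begin{align*}
 x_t&\ge\bar Pe-\zeta-C\beta_t,\\
 x_t&\le\Lambda^{-1}\log\big\{(1-\lambda_t)\exp(\Lambda\bar P_0e)
 +\lambda_t\exp(\Lambda\bar P_1e)\big\}-\zeta+C\beta_t\\
 &\le\Lambda^{-1}\log\big[1+\bar P\{\exp(\Lambda e)-1\}\big]-\zeta+C\beta_t .
\end{align*}
The last line is Jensen's inequality, with the missing mass $a$ placed at the
value zero.

Define $\Phi_1(x)=\{\exp(\Lambda x)-1\}_+/\Lambda$, $\Phi_2(x)=x_-$ and
$f_i=\Phi_i\circ e$. Both transforms are monotone and are $C$-Lipschitz on
$(-\infty,2B+2]$. Hence
\begin{equation}
 \Phi_1(x_t)\le\bar Pf_1+C(\beta_t+\zeta_-),\qquad
 \Phi_2(x_t)\le\bar Pf_2+C(\beta_t+\zeta_+).
 \label{eq:sub}
\end{equation}

Because $|h^\circ|\le B$, the clipped error $e(S_t)$ lies between $0$ and
$x_t$. Let $U_t=(-B-v(S_t))_+$ be the amount by which clipping raises the
value. If $U_t>0$, then $e(S_t)\ge0$ and $x_t=e(S_t)+U_t$. The slope of
$\Phi_1$ is at least one on $[0,\infty)$, so
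\begin{equation}
 f_1(S_t)+U_t\le\Phi_1(x_t),\qquad f_2(S_t)\le\Phi_2(x_t).
 \label{eq:clip}
\end{equation}

\emph{Step 2: an energy inequality.}
If $x,y,z\ge0$ and $x\le y+z$, then $x^2\le y^2+2xz$. Thus \eqref{eq:sub} and
\eqref{eq:clip} give, for $i=1,2$,
\[
 f_i(S_t)^2\le(\bar Pf_i)^2+Cf_i(S_t)(\beta_t+|\zeta|).
\]
We have $0\le\bar Pf_i\le\E_tf_i(S_{t+1})$. By Cauchy--Schwarz we also have
$(\bar Pf_i)^2\le(1-a)\E_t[f_i(S_{t+1})^2]$. Averaging these two bounds on
$(\bar Pf_i)^2$,
\[
 (\bar Pf_i)^2\le(1-a/2)\,\E_t[f_i(S_{t+1})^2]-\tfrac12\Var_tf_i(S_{t+1}).
\]
Now $e=e_+-f_2$, and $e_+$ is a $1$-Lipschitz function of $f_1$. Conditioning
on $Y_t$ therefore gives
\[
 2\sum_{i=1}^2\Var_tf_i(S_{t+1})\ge\Var_te(S_{t+1})
 \ge\lambda_t(1-\lambda_t)u_t^2\ge\tfrac\kappa2u_t^2 .
\]

Let $F_t=\sum_if_i(S_t)^2$ and $F_t'=\sum_if_i(S_{t+1})^2$, both formed with
the functions of period $t$. They lie in $[0,C]$. Sum the preceding bounds
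over $i$, and use $C\sqrt{F_t\iota_t}\,|u_t|\le\kappa u_t^2/16+C'\iota_t$. We
obtain
\begin{equation}
 F_t+\tfrac\kappa{16}u_t^2\le(1-a/2)\,\E_tF_t'
 +C\sqrt{F_t}\,\varepsilon_t+C(\iota_t+|\zeta|).
 \label{eq:energy}
\end{equation}
With probability $1-q$, independently, the block continues and
$F_{t+1}=F_t'$. Setting $F_{n+1}=F_n'$, we have for all $t\le n$
\begin{equation}
 (1-q)\,\E_tF_t'\le\E_tF_{t+1}.
 \label{eq:continue}
\end{equation}

\emph{Step 3: parts (i) and (ii).}
In a restart run, $\zeta=0$ and $1-a/2=1-2q\le(1-q)^2$. Moreover
\[
 C\sqrt{F_t}\,\varepsilon_t\le qF_t+C'\Psi(\varepsilon_t).
\]
This follows from \eqref{eq:huber}, using Young's inequality when
$\varepsilon_t\le q$ and $F_t\le C$ otherwise. So \eqref{eq:energy} and
\eqref{eq:continue} give
\[
 \tfrac\kappa{16}u_t^2\le(1-q)(\E_tF_{t+1}-F_t)+C\iota_t .
\]
Summing yields $\E\sum_tu_t^2\le CA$, and \eqref{eq:gap} proves (i).

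In a search run, use $\E_tF_t'\le\E_tF_{t+1}+Cq$ and
$\varepsilon_t\le q+\iota_t$ in \eqref{eq:energy}. Summing gives
\begin{equation}
 \E\sum_tu_t^2\le C(A+nq+n|\zeta|),
 \label{eq:searchenergy}
\end{equation}
which proves (ii).

\emph{Step 4: part (iii).}
Here $a=0$ and $\zeta\ge0$. Write $A'=A+nq+\sqrt{An\zeta}$. By Cauchy--Schwarz
and \eqref{eq:searchenergy}, $\E\sum_t\beta_t\le CA'$. Since $\zeta_-=0$, the
first inequalities in \eqref{eq:sub} and \eqref{eq:clip} give
\[
 U_t\le\E_tf_1(S_{t+1})-f_1(S_t)+C\beta_t .
\]
The differences $f_1(S_{t+1})-f_1(S_t)$ telescope within each block, and the
expected number of blocks is at most $1+nq$. Hence $\E\sum_tU_t\le CA'$.

By the definitions of $\varepsilon_t$ and $\gamma_t$,
\[
 \widehat h(S_t)\le v(S_t)+U_t
 \le\E_t[p_tY_t+\widehat h(S_{t+1})]-r+U_t+C(\varepsilon_t+\gamma_t).
\]
Sum over $t$, telescoping $\widehat h$ within blocks. Pathwise,
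$nr-\sum_tp_tY_t$ is at most the sum of three terms: $2B$ times the number of
blocks, $\sum_t\{U_t+C(\varepsilon_t+\gamma_t)\}$, and a martingale with
increments bounded by $C$. The first two are nonnegative with means at most
$CA'$. The third has mean absolute value at most $C\sqrt n\le CA$. This
proves (iii).
\end{proof}

\subsection{The whole horizon}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n_0>T$, then $T\le C\cE\log T$, and the claim follows from $\Reg_T\le T$.
Assume $n_0\le T$.

\emph{The intervals retain $\rho^*$.}
Suppose $\rho^*\in I_k$, and consider a full search run of stage $k$. The
choice of $n_k$ gives $A\le2n_kq_k=2c_1n_k\ell_k$. If $\rho^*\ge r_k$,
Proposition~\ref{prop:run}(iii) gives
\[
 \E\Big(n_kr_k-\sum_tp_tY_t\Big)_+\le C\sqrt{c_1}\,n_k\ell_k .
\]
In every case, \eqref{eq:onestep} and $\Delta_t\ge0$ give
\[
 \E\Big(\sum_tp_tY_t-n_k\rho^*\Big)_+\le C\sqrt{n_k}\le Cc_1n_k\ell_k .
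\]
These constants do not depend on $c_1$. Fix $c_1$, with
$1/c_1\le C_0\exp(C_0H)$, so that both right sides are at most $n_k\ell_k/32$.

By Markov's inequality, the run fails with probability at most $1/4$ when
$\rho^*\ge r_k$. It succeeds with probability at most $1/4$ when
$\rho^*\le r_k-\ell_k/4$. Both bounds hold conditionally on earlier runs. By
the Azuma--Hoeffding inequality, the majority vote removes $\rho^*$ with
probability at most $\exp(-16\log T/8)=T^{-2}$. There are at most $T$ stages
and $\Delta_t\le C$. Stages with $\rho^*\notin I_k$ therefore contribute at
most $C$ to $\E\sum_t\Delta_t$.

\emph{Cost of the search.}
The stage schedule is deterministic, and the event $\rho^*\in I_k$ is
determined before stage $k$ starts. On this event,
Proposition~\ref{prop:run}(ii) bounds the cost of each run of that stage, even
a shortened one, by
\[
 Cn_k\ell_k\le C\big(\ell_k^{-1}\cE\log T+\ell_k^{-\alpha/(1-\alpha)}\big).
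\]
Since $1/(1-\alpha)\le5/2$, we have $n_k\le3n_{k-1}$. So every search stage
that starts has $n_k\le3T$, and hence
\[
 \ell_k^{-1}\le\min\big\{\tau,\ \sqrt{3T/\cE},\ (3T)^{1-\alpha}\big\}.
\]
Sum the two geometric series over $k$ and multiply by the number of runs per
stage. The search costs at most
$C\log^2T\,(T^\alpha+\min\{\tau\cE,\sqrt{T\cE}\})$.

\emph{Cost of the restart run.}
If it starts at stage $k$, then $k\ge1$ because $\tau\ge2$. Thus
$\tau\le\ell_k^{-1}=\frac43\ell_{k-1}^{-1}\le3\sqrt{T/\cE}$, which gives
$\tau\cE\le3\min\{\tau\cE,\sqrt{T\cE}\}$. On $\rho^*\in I_k$,
Proposition~\ref{prop:run}(i) bounds its cost by $C(T^\alpha+\tau\cE\log T)$.
Adding these costs in \eqref{eq:bridge} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:entropy} and~\ref{cor:hidden}]
For Corollary~\ref{cor:entropy}, let the list be an $\epsilon_0$-net inside the
class. Take $\epsilon_0=1/T$ in (i) and $\epsilon_0=T^{-1/(2+\varkappa)}$ in
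(ii). Apply Theorem~\ref{thm:upper}, noting that $1/(2\beta+1)<\alpha$. A
finite system has $2|\cS|$ transition rows, and the set of possible rows has
an $\epsilon$-net of size $(3/\epsilon)^{|\cS|}$.

For Corollary~\ref{cor:hidden}, take a net inside the class that approximates
the initial law and every row of the joint kernel within $T^{-2}$. Then
$\log J\le C_0k^2\log T$. Under any policy, the true system and a nearest net
point can be coupled to agree for $T$ periods except with probability $1/T$.
Their expected revenues differ by at most one, so regrets differ by at most
two. Apply Theorem~\ref{thm:upper} to the net point, with $\epsilon_0=0$ and
$\tau=\infty$.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Common ingredients}

Take $\cP=[0.4,0.6]$, $\cP_0=[0.45,0.55]$, $\cI=[-1/4,1/4]$, $\kappa=1/5$ and
$L_g=2$. The baseline tail is $g_0(u)=1/2-u$ on $[-1/2,1/2]$. All valuations
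below have $(m,\sigma)\in[0.45,0.55]\times[0.9,1.1]$, so residuals lie in
$[-1/6,1/6]$. By using the four corners of this rectangle as parameters and
choosing $\chi$, we may give each state any $(m,\sigma)$ in the rectangle.

Fix a smooth $\Upsilon:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$
and equals one on $[-1/4,1/4]$. For an integer $N$ and $j\in[N]$, put
\[
 \varpi=\frac1{100N},\qquad u_j=-0.02+(j-\tfrac12)\varpi,\qquad
 \Upsilon_j(u)=\Upsilon\Big(\frac{u-u_j}\varpi\Big).
\]
These bumps have disjoint supports in $(-0.02,-0.01)$. We add to $g_0$
rescaled copies of a fixed smooth function on these supports, with amplitude a
small multiple of $\varpi^\beta$. Such a perturbation has small
$\beta$-H\"older norm, and small first and second derivatives, uniformly in
$N$. The perturbed tail is decreasing and satisfies
Assumption~\ref{ass:demand}, because the virtual value has derivative
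$2-gg''/(g')^2$. Each revenue curve $pD(p)$ remains strongly concave on $\cP$.

Each family in the proof of Theorem~\ref{thm:lower} is indexed by
$\omega\in\{-1,1\}^N$, which we draw uniformly. The likelihood of one period's
observations will be proportional to $1+\omega_jx$ for at most one observed
index $j$ and an observed $x$ with $|x|\le1/4$. The posterior is then a
product measure. Let $M_{t,j}$ be the posterior mean of $\omega_j$ at the
start of period $t$. It is a martingale that starts at zero. In each period at
most one coordinate changes, from a value $z$ to $(z+x)/(1+zx)$, and the
change is at most $4|x|/3$.

\subsection{The static term}

This construction follows \citet{orbit}. We include a short proof so that all
terms are obtained under the same envelopes.

Use one state, $\sigma=1$ and $m=0.5+0.05x_1$. Let the covariate be uniform on
$N$ points with means $m_j=1/2-2u_j$. For a small constant $c_2$, set
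\[
 N=\lceil T^{1/(4\beta-3)}\rceil,\qquad \epsilon=c_2\varpi^{\beta-1},\qquad
 g(u)=g_0(u)+\epsilon\sum_k\omega_k(u-u_k)\Upsilon_k(u).
\]
Under $g_0$, the optimal residual for type $j$ is $u_j$, and the optimal price
lies in $[0.51,0.52]$. Assumption~\ref{ass:oracle} therefore holds for small
$c_2$.

At residual $u=u_j+y$, revenue minus the baseline optimum is
\[
 -y^2+p\epsilon\sum_k\omega_k(u-u_k)\Upsilon_k(u).
\]
The oracle makes this at least $\epsilon^2/25$ by taking
$y=\omega_j\epsilon/5$.

Let $j_t$ and $y_t$ be the type and the seller's choice in period $t$. On bump
$k$ we have $|u-u_k|\le|y_t|$. Thus $|x|\le3\epsilon|y_t|$ in the likelihood.
Since $j_t$ is uniform and independent of the past,
\[
 \E M_{t,j_t}^2=\frac1N\sum_j\E M_{t,j}^2
 \le\frac{16\epsilon^2}N\,\E\sum_{t'\le T}y_{t'}^2 .
\]
On a bump $k\ne j_t$ we have $|y_t|\ge\varpi/2\ge2\epsilon$, so the excess
revenue is at most $-y_t^2/2$. Elsewhere its posterior mean is at most
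$-y_t^2+\epsilon|y_tM_{t,j_t}|$. In both cases it is at most
$-y_t^2/2+\epsilon^2M_{t,j_t}^2/2$. The seller's total expected excess is
therefore at most
\[
 \Big(-\frac12+\frac{8T\epsilon^4}N\Big)\E\sum_ty_t^2\le0,
\]
since $T\epsilon^4/N\le c_2^4$. For every $\tau$ and $J$, this proves
\begin{equation}
 \mathfrak R_T(\tau,J)\ge T\epsilon^2/25\ge cT^\alpha .
 \label{eq:lowstatic}
\end{equation}

\subsection{The dynamic terms}

For $1\le N\le T$ and a small constant $c_3$, put
\[
 \epsilon=c_3^2\sqrt{N/T},\qquad a=\max\{1/\tau,\,c_3\sqrt{N/T}\}\le\tfrac12,
 \qquad i_0=\lceil a^{-1/2}\rceil .
\]
Then $\epsilon/a\le c_3$ and
\begin{equation}
 T\epsilon^2/a\ge c_3^4\min\{\tau N,\sqrt{TN}\}.
 \label{eq:scale}
\end{equation}

\paragraph{The system.}
A state has a label $j\in[N]$ and a level $i\in\{0,1,2,\ldots\}$. Covariates
play no role. With probability $a$, whatever the purchase outcome, the system
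restarts from the law $\nu$ of a uniform label at level $i_0$. Otherwise the
label stays fixed. A positive level then falls by one after a purchase and
rises by one after a nonpurchase, while level zero stays at zero. The initial
state is $(1,i_0)$. We reveal restarts to the seller, which can only help it.

Positive levels have $(m,\sigma)=(1/2,1)$. We specify level zero in two ways.
In both, the optimal one-period revenue $R^*(s)$ at level zero of label $j$
has mean $1/4+\omega_j\epsilon_j$, for a known
$\epsilon_j\in[\epsilon/100,\epsilon]$.

\emph{Family A: known transitions.}
Take $N=\lceil T^{1/(2\beta+1)}\rceil$ and
$g=g_0+\epsilon\sum_j\omega_j\Upsilon_j$. Since
$N^{2\beta+1}\le2^{2\beta+1}T$, the height $\epsilon$ is a small multiple of
$\varpi^\beta$. With $l_j=1/2-u_j\in[0.51,0.52]$, give state $(j,0)$ the
parameters
\[
 \sigma=(4l_j^2+\epsilon^2)^{-1},\qquad m=\sigma(2l_j-1/2).
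\]
On the flat part of bump $j$, the tail is $1/2+\omega_j\epsilon-u$. The
revenue is stationary at the price $\sigma(l_j+\omega_j\epsilon/2)\in\cP_0$,
whose residual $u_j+\omega_j\epsilon/2$ lies in that flat part. By concavity
this price is optimal, and
\[
 R^*=\sigma(l_j+\omega_j\epsilon/2)^2=\tfrac14+\omega_j\sigma l_j\epsilon .
\]
Thus $\epsilon_j=\sigma l_j\epsilon$, and the list has one member.

\emph{Family B: known demand.}
For $J\ge2$, take $N=\min\{T,\lfloor\log_2J\rfloor\}\ge\frac12\log J$ and
$g=g_0$. Level-zero states also carry a mark $z\in\{-1,1\}$. It is drawn
afresh, with mean $\omega_j\epsilon$, whenever the next state is at level zero
of label $j$. These states have $\sigma=1$ and $m=\sqrt{1+z/25}-1/2$. The
optimal price lies in $\cP_0$, and $R^*=1/4+z/100$. Thus
$\epsilon_j=\epsilon/100$, and the list has $2^N\le J$ members.

\paragraph{An approximate relative value.}
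Let $\vartheta\in(0,1)$ solve $(1-a)(\vartheta+\vartheta^{-1})=2$. Define
\[
 \widetilde h(s)=
 \begin{cases}
  \omega_j\epsilon_j\vartheta^i/a,&i\ge1,\\
  R^*(s)-\tfrac14+(1-a)\omega_j\epsilon_j/a,&i=0,
 \end{cases}
 \qquad \widetilde\rho=\tfrac14+a\nu\widetilde h .
\]
The mean of $\widetilde h$ on entering level zero is $\omega_j\epsilon_j/a$.
The shadow $\widetilde b=(P_1-P_0)\widetilde h$ vanishes at level zero. At
positive levels,
\[
 \widetilde b(j,i)=2\omega_j\epsilon_j\vartheta^i\sqrt{2/a-1},\qquad
 |\widetilde b|\le3\epsilon/\sqrt a\le3c_3\sqrt a .
\]
We have $\vartheta^{-1}=(1+\sqrt{2a-a^2})/(1-a)\le\exp(3\sqrt a)$ and
$i_0\le2/\sqrt a$. Hence
\begin{equation}
 \widetilde b(j,i)^2\ge c_4\epsilon^2/a\qquad(1\le i\le2i_0)
 \label{eq:shadowlow}
\end{equation}
for an absolute constant $c_4>0$.

Define the advantage of price $p$ in state $s$ by
\[
 \mathcal A(s,p)=\{p+\widetilde b(s)\}D(p\mid s)+P_0\widetilde h(s)
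 -\widetilde h(s)-\widetilde\rho .
\]
By telescoping, every policy has expected revenue
\begin{equation}
 T\widetilde\rho+\E\sum_t\mathcal A(S_t,p_t)+\widetilde h(S_1)
 -\E\widetilde h(S_{T+1}).
 \label{eq:advantage}
\end{equation}
At level zero, $\mathcal A=pD-R^*$, whose maximum is zero. At positive levels,
the equation for $\vartheta$ gives
$\frac12(P_0+P_1)\widetilde h=\widetilde h+a\nu\widetilde h$. So there
$\mathcal A=pD-1/4+\widetilde b(D-1/2)$. With $u=p-1/2$ and $c_3$ small,
\begin{equation}
 \mathcal A=-u^2-\widetilde bu\quad\text{if }|u|\le0.01,\qquad
 \mathcal A\le-u^2+\epsilon+|\widetilde b|<0\quad\text{otherwise}.
 \label{eq:quadratic}
\end{equation}
The maximum is $\widetilde b^2/4$, attained at $p=1/2-\widetilde b/2$.

\paragraph{Verifying Assumption~\ref{ass:oracle}.}
Consider the Bellman operator with prices in $\cP$, minus $a\nu h+1/4$. It is
a $(1-a)$-contraction in the sup norm. It moves $\widetilde h$ by at most
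$\sup\widetilde b^2/4\le3\epsilon^2/a$. Its fixed point $h^*$ is therefore
within $3\epsilon^2/a^2\le3c_3^2$ of $\widetilde h$, and it solves the Bellman
equation with $\rho^*=1/4+a\nu h^*$.

For small $c_3$, both $h^*$ and $\widetilde h$ have span at most one. At level
zero, $b^*=0$. At positive levels, $|b^*|\le3c_3+6c_3^2$, so the calculation
in \eqref{eq:quadratic} gives the oracle price $1/2-b^*/2\in\cP_0$.

\paragraph{What the oracle gains.}
The oracle may maximize $\mathcal A$ in every period. Between restarts, the
level then moves by at most one per period, with conditional drift at most
$|\widetilde b|\le1/i_0$ in absolute value.

Count the initial period as a restart. In any period, the time since the last
restart is at most $i_0^2/16$ with probability at least $1-\exp(-1/16)$.
Condition on such a time. The accumulated drift is at most $i_0/16$, and the
martingale part of the level has variance at most $i_0^2/16$. By Chebyshev's
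inequality, that part is below $i_0/2$ in absolute value with probability at
least $3/4$. The level then lies in $[1,2i_0]$. By \eqref{eq:shadowlow}, this
policy has
\[
 \E\sum_t\mathcal A(S_t,p_t)\ge c_5T\epsilon^2/a
\]
for every $\omega$, with an absolute constant $c_5>0$.

\paragraph{What the seller gains.}
In Family A only purchases are informative, and in Family B only marks are. In
both, $|x|\le3\epsilon$ in the likelihood. Posterior increments are thus at
most $4\epsilon$, and $\sum_j\E M_{t,j}^2\le16\epsilon^2(t-1)$.

Let $j_t$ be the current label and $v_t=\E M_{t,j_t}^2$. The restart coin and
the new label are independent of $\omega$, of the past and of the current
purchase. Conditioning on that coin,
\[
 v_{t+1}\le(1-a)(v_t+16\epsilon^2)+16a\epsilon^2T/N .
\]
Since $v_1=0$, we get $v_t\le16\epsilon^2(1/a+T/N)\le32c_3^2$.

The seller knows $|\widetilde b(S_t)|$ but not its sign $\omega_{j_t}$. By
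\eqref{eq:quadratic}, the posterior mean of $\mathcal A(S_t,p_t)$ is at most
$\widetilde b(S_t)^2M_{t,j_t}^2/4$, whichever price is posted. Averaged over
$\omega$, the seller's total advantage is therefore at most
$72c_3^2T\epsilon^2/a$. Choose $c_3$ with $72c_3^2\le c_5/2$. Then
\eqref{eq:advantage} and \eqref{eq:scale} give, for both families,
\begin{equation}
 \mathfrak R_T(\tau,J)\ge c\min\{\tau N,\sqrt{TN}\}-1 .
 \label{eq:lowdynamic}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Average \eqref{eq:lowstatic} and the two instances of \eqref{eq:lowdynamic},
omitting Family B if $J=1$. The function $N\mapsto\min\{\tau N,\sqrt{TN}\}$ is
increasing and subadditive, so the dynamic terms sum to at least a constant
times $\min\{\tau\cE,\sqrt{T\cE}\}$. For large $T$, the term $T^\alpha$ absorbs
the additive constant.
\end{proof}

\subsection{Dependence on the span}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
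Use the tail $g_0$, and index the transitions by $\omega\in\{0,1\}^n$. Time is
divided into cycles of $2n$ periods, each starting from the same state. In the
first $n$ periods, $D(p)=1-p$ and the state records the purchase outcomes so
far. Let $n/2+U$ be the number of these outcomes that agree with $\omega$, and
put $\gamma=10^{-3}$. With probability $(U/n-\gamma)_+$, the next $n$ periods
use the valuation of mark $z=1$ in Family B, which earns $1/4+1/100$ per
period. Otherwise they have $D(p)=1-p$. Purchases in the second half do not
affect transitions.

The expected bonus of a cycle is $(U-\gamma n)_+/100$. Changing one outcome
changes it by at most $1/100$. So all shadows are at most $1/100$ in absolute
value, and oracle prices lie in $\cP_0$. Backward induction over one cycle
gives a solution of the Bellman equation with span at most $H=2n$.

The oracle can make each outcome agree with probability $1/2+1/200$, at a cost
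of $(1/200)^2$ per period. Relative to $1/4$ per period, its gain per cycle is
at least
\[
 n\{(1/200-\gamma)/100-(1/200)^2\}=1.5\cdot10^{-5}n .
\]

Take $k=\lfloor10^{-3}\exp(2\gamma^2n)\rfloor$ cycles, so $T=2nk$, and draw
$\omega$ uniformly. Couple the seller's path with its path in a system that
never awards the bonus. In that system the outcomes are independent of
$\omega$. By Hoeffding's inequality, $U>\gamma n$ occurs there in some cycle
with probability at most $k\exp(-2\gamma^2n)\le10^{-3}$. Otherwise the two
paths agree. The seller's expected revenue is therefore at most
$T/4+10^{-5}nk$, and its regret averaged over $\omega$ is at least
$2.5\cdot10^{-6}T$. Finally, $H+\log J\le3n\le C_0\log T$ for large $n$.
\end{proof}

\end{appendices}

\end{document}
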